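\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{lemma}[assumption]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rec}{\mathcal{R}}

\begin{document}

\title{Least P+d Damping for Mean Passivity of Multi-Slave Teleoperation under Deterministic and Random Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master is coupled to $N$ slaves by P+d controllers with common scalar gains $K_p,K_d$, over a network on which one slave reports per sampling instant. The known Round-Robin criterion asks for damping proportional to $N$. This paper determines how much damping is necessary when the protocol, the packets, and the rule that estimates the formation center from the packets may all be designed. The requirement is passivity in expectation, against forces that may react to past random choices of the protocol but cannot foresee future ones. For sampling period $h$ and constant delay $D$, the least ratio $K_d/K_p$ is, up to absolute constant factors, $Nh+D$ for deterministic schemes, $N^{2/3}h+D$ for random polling of plain positions, and $\sqrt N h+D$ for general randomized schemes, including those with priority arbitration. Under independent uniform polling it equals $\sqrt N h$ to within $2(h+D)$. The two randomized schemes that attain these bounds also tolerate bounded variable sampling intervals and bounded order-preserving delays. They synchronize the nonlinear robots almost surely under mean-square integrable forces.
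\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{bilateral} teleoperator lets a person move a remote robot and feel what it touches \cite{Hokayem}. In a single-master-multiple-slaves (SMMS) system, one handle guides a formation and reflects the average contact force. Since neither the operator nor the environment is known accurately, it is customary to require that the teleoperator be passive.

Communication works against this requirement, because a virtual spring that is delayed or sampled generates energy. One remedy is the scattering transformation \cite{Anderson}. Another is proportional-plus-damping (P+d) control, in which local dampers absorb the surplus \cite{Nuno}. The operator has to work against these dampers, so the least sufficient damping is a basic measure of what the network costs. For a single sampled haptic device it was found by Colgate and Schenkel \cite{Colgate}.

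When many nodes share a channel, a protocol decides which one transmits. The Round-Robin (RR) and Try-Once-Discard (TOD) protocols are analyzed in \cite{Walsh,TNT}, and stochastic protocols in \cite{TN,LFJ}. Li et al.\ \cite{Li} brought RR and TOD to SMMS teleoperation, and event-triggered adaptive designs under TOD followed \cite{Li25}. These works give sufficient conditions for given protocols. For scalar gains, sampling intervals at most $h$ and delays at most $D$, the RR criterion of \cite{Li} reduces by Schur complements to
\begin{equation}\label{eq:RR}
K_d/K_p>\tfrac12(N+1)h+D .
\end{equation}
Their TOD criterion is more restrictive in all the cases that they tabulate.

Condition (\ref{eq:RR}) looks inevitable, since the latest report of a typical slave is of order $Nh$ old under any protocol. However, the controller of \cite{Li} has a special feature: the master uses only the \emph{average} of the slave positions, and an average can be estimated without hearing from everyone. This raises the question studied here. Must the damping grow in proportion to the number of slaves?

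We answer it for P+d controllers with common scalar gains, with passivity understood in expectation and forces that cannot foresee the random choices of the protocol. For periodic sampling and constant delay, the least ratio $K_d/K_p$ has the following orders (Theorem~\ref{thm:main}).
\begin{enumerate}
\item It is of order $Nh+D$ for deterministic schemes, however the slaves compete for the channel and whatever they send. The same order holds for randomized protocols if the master simply averages the last received positions.
\item It is of order $N^{2/3}h+D$ if the slaves are polled at random, they send plain positions, and the master may process these freely.
\item It is of order $\sqrt N h+D$ over all schemes. For independent uniform polling, the coefficient of $\sqrt N h$ is exactly one.
\end{enumerate}
The last order is attained with the packet size and the master controller of \cite{Li}. Only the polling rule and the transmitted vector change. For fixed gains and no delay, the allowable sampling interval therefore decreases as $N^{-1/2}$ instead of $N^{-1}$.

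The estimators are borrowed from variance-reduced optimization, where the exponents $2/3$ and $1/2$ occur in gradient complexities \cite{Reddi,SPIDER,ZeroSARAH}. Our first scheme is the DASHA recursion of Tyurin and Richt\'arik \cite{DASHA}, with polling in the role of the compressor and a retuned momentum. The order $\sqrt N$ of its error is implicit in their analysis. Our second scheme is a low-pass filter applied to the SAGA estimator \cite{SAGA}. A square-root advantage of randomization is also known for tracking distributed counters \cite{HYZ}. The lower bounds of \cite{SPIDER,HYZ} count oracle calls or messages in other models. The contributions here are the two-sided link between estimation error and passivity of the delayed nonlinear loop, lower bounds that hold for every estimator and, in cases 1 and 3, for every arbitration rule, and the sharp constant.

Section~\ref{sec:prob} defines the schemes and the least damping. Section~\ref{sec:main} constructs the two randomized schemes, proves passivity and synchronization, and establishes the lower bounds. Section~\ref{sec:num} compares the allowable sampling intervals, and Section~\ref{sec:con} closes with open questions.

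\textbf{Notations}: $|\cdot|$ is the Euclidean norm and $\E$ is expectation. For a family $a=(a_1,\dots,a_N)$ of vectors indexed by the slaves, $\bar a=\frac1N\sum_i a_i$ and $|a|_N^2=\frac1N\sum_i|a_i|^2$, so that $|\bar a|\le|a|_N$. For a random signal, $\|a\|_t^2=\E\int_0^t|a(s)|^2ds$, with $|\cdot|_N$ in place of $|\cdot|$ for a family. The spaces $\mathcal L_1,\mathcal L_2$ are taken on $[0,\infty)$. Throughout, $N\ge2$ and $\rho=\sqrt{1-1/N}$, so that $N(1-\rho)=1/(1+\rho)$.

\section{Problem Formulation and Preliminaries}\label{sec:prob}

The master and the slaves are manipulators with $n$ degrees of freedom,
\begin{equation}\label{eq:robot}
M_j(q_j)\ddot q_j+C_j(q_j,\dot q_j)\dot q_j+G_j(q_j)=f_j+\tau_j,\qquad j=m,s1,\dots,sN,
\end{equation}
with smooth coefficients, external forces $f_j$ and control torques $\tau_j$. They have the usual properties:
\begin{enumerate}
\item[P1.] $M_j$ is symmetric, and its eigenvalues lie between two positive constants.
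\item[P2.] $\dot M_j-2C_j$ is skew-symmetric.
\item[P3.] $|C_j(q,a)b|\le c_j|a||b|$ for a constant $c_j$.
\end{enumerate}
Slave $i$ has a constant formation offset $\gamma_i$, with $\sum_i\gamma_i=0$. We write
\[
x_i=q_{si}-\gamma_i,\qquad e_i=q_m-x_i,\qquad u=\dot q_m,\qquad v_i=\dot x_i .
\]
Thus $\bar x$ is the formation center. Data sampled at $s_k$ reach the other side at $t_k=s_k+T_k$.

\begin{assumption}\label{as:time}
The sequences $s_k,T_k$ are deterministic, with $s_0=0$, $s_k\to\infty$, and
\[
0<s_{k+1}-s_k\le h,\qquad 0\le T_k\le D,\qquad t_k\le t_{k+1}.
\]
\end{assumption}
The bounds $h$ and $D$ are called MATI and MAD in \cite{Li}. As there, put $h_M=h+D$ and $h_S=Nh+D$. The controllers are
\begin{equation}\label{eq:ctrl}
\tau_m=-K_p(q_m-z)-K_du+G_m(q_m),\qquad
\tau_{si}=-K_p(x_i-\hat q_m)-K_dv_i+G_{si}(q_{si}),
\end{equation}
with scalars $K_p,K_d>0$. On $[t_k,t_{k+1})$ we have $\hat q_m=q_m(s_k)$ and $z=z_k$, where $z_k$ is an estimate of $\bar x(s_k)$. Both held signals are zero on $[0,t_0)$.

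\begin{definition}\label{def:scheme}
A \emph{scheme} consists of independent random variables $\xi_0,\xi_1,\dots$, with $\xi_k$ drawn at $s_k$, and measurable rules for the following steps. Let $\Rec_k=(\xi_j,i_j^*,\pi_j)_{0\le j\le k}$ be the record of the channel.
\begin{enumerate}
\item At $s_k$, each slave computes a real bid from $\Rec_{k-1}$, $\xi_k$ and its own trajectory on $[0,s_k]$. The highest bidder $i_k^*$ gets the channel, with ties going to the least index.
\item The winner computes a packet $\pi_k$, of any size, from the same data.
\item The estimate $z_k\in\mathbb R^n$ is computed from $\Rec_k$.
\end{enumerate}
\end{definition}

We distinguish five classes of schemes.
\begin{itemize}
\item $\mathsf{all}$: no restriction.
\item $\mathsf{det}$: the $\xi_k$ are constant.
\item $\mathsf{hold}$: the bids are arbitrary, $\pi_k=x_{i_k^*}(s_k)$, and $z_k=\frac1N\sum_i\hat x_{k,i}$. Here $\hat x_{k,i}$ is the last position sent by slave $i$ up to $s_k$, or zero if there is none.
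\item $\mathsf{pos}$: the slaves are polled, meaning that $i_k^*$ is a function of $(\Rec_{k-1},\xi_k)$, and $\pi_k=x_{i_k^*}(s_k)$.
\item $\mathsf{iid}$: $i_k^*$ is a function of $\xi_k$ and is uniform on $\{1,\dots,N\}$.
\end{itemize}
The RR and TOD designs of \cite{Li} belong to both $\mathsf{det}$ and $\mathsf{hold}$.

\begin{assumption}\label{as:force}
The initial state is deterministic. On each $[s_k,s_{k+1})$, the external forces are measurable functions of $(t,\xi_0,\dots,\xi_k)$ and are square integrable in $t$.
\end{assumption}
Such forces are called \emph{admissible}. They must be allowed to depend on past draws, since the draws move the robots and the surroundings respond to the motion. Solutions exist for all time: between updates, the kinetic energy of each robot plus the energy of its spring to the held position grows at a rate of at most $|f_j|^2/(4K_d)$.

With the weighting of the ports used in \cite{Li}, the work done on the teleoperator is
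\[
W(t)=\int_0^t\Big(f_m^Tu+\frac1N\sum_if_{si}^Tv_i\Big)ds .
\]

\begin{definition}\label{def:pass}
The closed loop is \emph{passive in the mean} if there is a constant $\beta$ such that, starting at rest from $q_m=x_1=\dots=x_N=0$, we have $\E W(t)\ge-\beta$ for all $t$ and all admissible forces for which this expectation exists in $[-\infty,\infty]$. For $s_k=kh$ and $T_k=D$, let $\Lambda(\mathcal C)$ be the infimum of the ratios $K_d/K_p$ for which some scheme of the class $\mathcal C$ makes the loop passive in the mean.
\end{definition}
For deterministic schemes this is ordinary passivity. Our objectives are to find $\Lambda$ for each class, and to attain it with schemes that achieve position synchronization, $e_i\to0$, and static force tracking, $f_m+\bar f_s\to0$.

Two facts will be used repeatedly. Define
\begin{gather*}
V=\tfrac12u^TM_mu+\frac1{2N}\sum_iv_i^TM_{si}v_i+\frac{K_p}2|e|_N^2,\\
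J(t)=\int_0^t\big(|u|^2+|v|_N^2\big)ds,\qquad
Q(t)=\int_0^t\big[u^T(z-\bar x)+\bar v^T(\hat q_m-q_m)\big]ds .
\end{gather*}
Differentiating $V$ along (\ref{eq:robot})--(\ref{eq:ctrl}) and using P2 gives the energy balance
\begin{equation}\label{eq:bal}
V(t)-V(0)=W(t)-K_dJ(t)+K_pQ(t).
\end{equation}
So $K_pQ$ is the energy generated by the network. Next, if $a$ is absolutely continuous and $0\le d(s)\le\min(s,H)$, the Cauchy--Schwarz inequality and Fubini's theorem give
\begin{equation}\label{eq:lag}
\int_0^t|a(s)-a(s-d(s))|^2ds\le H^2\int_0^t|\dot a|^2ds .
\end{equation}

\section{Controller Design and Stability Analysis}\label{sec:main}

With the convention $x_i(s_{-1})=0$, denote the increments of the slaves and the estimation error by
\[
w_{k,i}=x_i(s_k)-x_i(s_{k-1}),\qquad \varepsilon_k=z_k-\bar x(s_k),\qquad \varepsilon_{-1}=0 .
\]

\subsection{Random polling}

In both schemes below, the indices $i_k^*=\xi_k$ are independent and uniform on $\{1,\dots,N\}$.

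\emph{Scheme I (extrapolated packets).} Let $y_{k,i}$ be the last vector sent by slave $i$ up to $s_k$, with $y_{-1,i}=0$. The polled slave $i=i_k^*$ sends
\begin{equation}\label{eq:I}
y_{k,i}=Nw_{k,i}+\frac{x_i(s_{k-1})+\rho\,y_{k-1,i}}{1+\rho}.
\end{equation}
The other entries are held, and $z_k=\bar y_k$. Each increment is reported at once with probability $1/N$ and is then magnified by $N$, so on average the estimate does not lag. This scheme is in $\mathsf{iid}$.

\emph{Scheme II (position packets).} The polled slave sends its position. With $L=N^{2/3}$, $z_{-1}=0$ and $\eta_{k,i}=x_i(s_k)-\hat x_{k-1,i}$, the master computes
\begin{equation}\label{eq:II}
z_k=\Big(1-\frac1L\Big)z_{k-1}+\frac1L\Big(\frac1N\sum_i\hat x_{k-1,i}+\eta_{k,i_k^*}\Big).
\end{equation}
This scheme is in $\mathsf{pos}$.

For both schemes, expectations over a finite horizon are finite sums. Put
\[
(L,Z)=\begin{cases}(N,\,4)&\text{for Scheme I},\\ (N^{2/3},\,5N^{2/3})&\text{for Scheme II},\end{cases}
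\qquad \alpha=1-\frac1L,\qquad \Gamma=\sqrt{Zh(Lh+D)} .
\]

\begin{lemma}\label{lem:disc}
Under Assumptions \ref{as:time} and \ref{as:force}, for either scheme there are numbers $p_k\ge0$ such that, for all $k,K\ge0$,
\begin{equation}\label{eq:disc}
\E|\varepsilon_k|^2\le\alpha\,\E|\varepsilon_{k-1}|^2+p_k,\qquad
\sum_{k=0}^Kp_k\le Z\sum_{k=0}^K\E|w_k|_N^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $I_{k,i}$ be the indicator of $i_k^*=i$, and write $[a]^2=\sum_{k=0}^K\E|a_k|_N^2$. By Assumption~\ref{as:force}, the positions at $s_k$ are functions of $\xi_0,\dots,\xi_{k-1}$.

For Scheme I, let $r_{k,i}=y_{k,i}-x_i(s_k)$ and $d_{k,i}=w_{k,i}-(1-\rho)r_{k-1,i}$. Then (\ref{eq:I}) reads $y_{k,i}=y_{k-1,i}+NI_{k,i}d_{k,i}$. Since $\varepsilon_k=\bar r_k$,
\[
r_{k,i}=\rho\,r_{k-1,i}+(NI_{k,i}-1)d_{k,i},\qquad
\varepsilon_k=\rho\,\varepsilon_{k-1}+(d_{k,i_k^*}-\bar d_k).
\]
In each equation the last term has mean zero given $\xi_0,\dots,\xi_{k-1}$. Also $\E(NI_{k,i}-1)^2=N-1$. Therefore
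\[
\E|r_k|_N^2=\rho^2\E|r_{k-1}|_N^2+(N-1)\E|d_k|_N^2,\qquad
\E|\varepsilon_k|^2\le\rho^2\E|\varepsilon_{k-1}|^2+\E|d_k|_N^2 .
\]
Summing the first relation, with $r_{-1}=0$, gives $[r]^2\le N(N-1)[d]^2$, that is, $[r]\le N\rho[d]$. Hence
\[
[d]\le[w]+(1-\rho)[r]\le[w]+\frac{\rho}{1+\rho}[d],
\]
and $[d]\le(1+\rho)[w]\le2[w]$. Take $p_k=\E|d_k|_N^2$.

For Scheme II, $\eta_0=w_0$ and $\eta_{k+1,i}=(1-I_{k,i})\eta_{k,i}+w_{k+1,i}$. As $\eta_k$ is independent of $\xi_k$, we get $[\eta]\le\rho[\eta]+[w]$, so $[\eta]\le2N[w]$. From (\ref{eq:II}),
\[
\varepsilon_k=\alpha(\varepsilon_{k-1}-\bar w_k)+L^{-1}(\eta_{k,i_k^*}-\bar\eta_k),
\]
and the last term again has conditional mean zero. By convexity, $|\alpha\varepsilon_{k-1}-\alpha\bar w_k|^2\le\alpha|\varepsilon_{k-1}|^2+L|\bar w_k|^2$. We may thus take $p_k=L\,\E|w_k|_N^2+L^{-2}\E|\eta_k|_N^2$. These sum to at most $(L+4N^2/L^2)[w]^2=5L[w]^2$.
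\end{proof}

With variable delays, one estimate can stay in use for a time $h+D$, which may be much longer than $h$. The geometric decay in (\ref{eq:disc}) averages out this effect.

\begin{lemma}\label{lem:cont}
Under Assumptions \ref{as:time} and \ref{as:force}, for either scheme and all $t\ge0$,
\[
\|z-\bar x\|_t\le(\Gamma+h_M)\|v\|_t+\kappa,\qquad \|\hat q_m-q_m\|_t\le h_M\|u\|_t+\kappa ,
\]
where $\kappa$ depends on the initial positions but not on $t$ or the forces.
\end{lemma}

\begin{proof}
Since $t_{j+r+1}-t_j\le(r+1)h+D$, summation by parts gives
\[
\sum_{k\ge j}\alpha^{k-j}(t_{k+1}-t_k)=(1-\alpha)\sum_{r\ge0}\alpha^r(t_{j+r+1}-t_j)\le Lh+D .
\]
By (\ref{eq:disc}), $\E|\varepsilon_k|^2\le\sum_{j\le k}\alpha^{k-j}p_j$. Moreover $|w_k|_N^2\le h\int_{s_{k-1}}^{s_k}|v|_N^2ds$ for $k\ge1$. Consequently
\[
\sum_{k:\,t_k\le t}(t_{k+1}-t_k)\,\E|\varepsilon_k|^2\le Z(Lh+D)\big(|x(0)|_N^2+h\|v\|_t^2\big).
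\]
On $[t_k,t_{k+1})$ write $z-\bar x=\varepsilon_k+(\bar x(s_k)-\bar x)$, and on $[0,t_0)$ write $z-\bar x=-\bar x(0)+(\bar x(0)-\bar x)$. By (\ref{eq:lag}) with $H=h_M$, the signal in parentheses has norm at most $h_M\|v\|_t$. The triangle inequality gives the first bound. The second follows from the same splitting, without the terms $\varepsilon_k$.
\end{proof}

\begin{theorem}\label{thm:up}
Consider (\ref{eq:robot})--(\ref{eq:ctrl}) under Assumptions \ref{as:time} and \ref{as:force}. Suppose that
\begin{align}
K_d/K_p&>\sqrt{h\,(Nh+D)}+h_M&&\text{with Scheme I, or}\label{eq:cI}\\
K_d/K_p&>\tfrac12\sqrt{5N^{2/3}h\,(N^{2/3}h+D)}+h_M&&\text{with Scheme II.}\label{eq:cII}
\end{align}
Then the following hold.
\begin{enumerate}
\item For every initial state there are constants $\delta>0$ and $\beta$, independent of $t$ and the forces, with
\begin{equation}\label{eq:diss}
\E V(t)+\delta\,\E J(t)\le\E W(t)+\beta .
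\end{equation}
In particular, the loop is passive in the mean.
\item If the surroundings are passive, in the sense that $\sup_tW(t)$ is at most a deterministic constant, then almost surely $u,v_i,e_i$ are bounded and $u,v_i\in\mathcal L_2$.
\item If $\E\int_0^\infty(|f_m|^2+|f_s|_N^2)dt<\infty$, as in free motion, then almost surely $u,v_i,e_i$ are bounded and tend to zero.
\item Almost surely, if all robots are at rest from some time on, then $f_m+\bar f_s\to0$ (after changing the forces on a null set of times).
\end{enumerate}
\end{theorem}

\begin{proof}
Both conditions say that $K_d/K_p>\Gamma/2+h_M$. By Lemma~\ref{lem:cont},
\[
\E Q(t)\le(\Gamma+2h_M)\|u\|_t\|v\|_t+\kappa(\|u\|_t+\|v\|_t)\le(\Gamma/2+h_M)\,\E J(t)+\kappa\sqrt{2\,\E J(t)} .
\]
Substituting into (\ref{eq:bal}) and applying Young's inequality to the last term proves Claim 1.

Under the hypothesis of Claim 2, (\ref{eq:diss}) shows that $\E J(t)$ is bounded. The same is true under that of Claim 3, because
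\[
W(t)\le\frac\delta2J(t)+\frac1{2\delta}\int_0^t(|f_m|^2+|f_s|_N^2)ds .
\]
In both cases Lemma~\ref{lem:cont} implies that, almost surely, $u$, $v_i$, $z-\bar x$ and $\hat q_m-q_m$ belong to $\mathcal L_2$. Then $\dot J,\dot Q\in\mathcal L_1$, and Claim 2 follows from (\ref{eq:bal}) and P1.

For Claim 3, fix such a realization in which the forces are also in $\mathcal L_2$. Then $\dot V\in\mathcal L_1$. So $V$ has a finite limit, and $u,v_i,e_i$ are bounded. The slave equation is $M_{si}\dot v_i=K_pe_i+b_i$, where
\[
b_i=f_{si}-C_{si}v_i-K_dv_i+K_p(\hat q_m-q_m)
\]
belongs to $\mathcal L_2$ by P3. By P1 there are $c,c'>0$ with
\[
\frac d{dt}(e_i^Tv_i)=(u-v_i)^Tv_i+e_i^TM_{si}^{-1}(K_pe_i+b_i)\ge c|e_i|^2-c'(|u|^2+|v_i|^2+|b_i|^2).
\]
As $e_i^Tv_i$ is bounded, integration gives $e_i\in\mathcal L_2$. Hence $V\in\mathcal L_1$, and the limit of $V$ is zero.

For Claim 4, once the robots have been at rest for a time $h_M$, equations (\ref{eq:robot})--(\ref{eq:ctrl}) give $f_m+\bar f_s=K_p(\bar x-z)$. Almost surely every slave is polled infinitely often. In Scheme I, each poll of a resting slave multiplies $y_{k,i}-x_i$ by $\rho/(1+\rho)$. In Scheme II, eventually $\eta_k=0$, and then $\varepsilon_k=\alpha\varepsilon_{k-1}$. In both cases $z\to\bar x$.
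\end{proof}

\subsection{Arbitrary protocols}

In this subsection $s_k=kh$ and $T_k=D$. The lower bounds come from motions that extract energy from the loop.

A \emph{profile} is a smooth nondecreasing function $\phi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. The number $c_\phi=\int_0^1\dot\phi^2$ can be made arbitrarily close to $1$. A robot makes a \emph{step} $a$ on $[t',t'+H]$ if its displacement there is $a\,\phi((t-t')/H)$. The integral of its squared speed is then $c_\phi|a|^2/H$.

A \emph{test motion} is a smooth motion of all robots on a deterministic interval $[0,T]$ that starts at rest from $q_m=x_i=0$ and ends at rest. Up to each time $s_{k+1}$, it must be determined by $\xi_0,\dots,\xi_k$ and an auxiliary random variable $\omega$ that is independent of all the $\xi_j$. For a test motion we write $Q=Q(T)$ and $J=J(T)$. Positions given as scalars are multiples of one fixed unit vector.

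\begin{lemma}\label{lem:test}
Suppose that the loop is passive in the mean, and let $\mu>K_d/K_p$. Then $\E(Q-\mu J)\le\beta/K_p$ for every test motion for which $Q-\mu J$ has an integrable negative part.
\end{lemma}

\begin{proof}
After time $T$, keep all robots still for a time $h_M$, so that $\hat q_m=q_m$. Then keep the master still and let each slave make the step $e_i(T)$ in a time $H$, with $c_\phi\le2$. This extension adds nothing to $Q$. Since $|e(T)|_N^2\le2TJ$, it adds at most $4TJ/H$ to $J$. At its end $V=0$. For a large deterministic $H$, (\ref{eq:bal}) therefore shows that the total work satisfies $W\le-K_p(Q-\mu J)$.

For each fixed $\omega$, the forces that (\ref{eq:robot})--(\ref{eq:ctrl}) require for this motion are admissible. For almost every $\omega$, the positive part of $W$ is integrable with respect to the $\xi_j$. Definition~\ref{def:pass} gives $\E(Q-\mu J\mid\omega)\le\beta/K_p$, and it remains to average over $\omega$.
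\end{proof}

Call $g>0$ an \emph{error level} of a scheme if there are an integer $K\ge1$ and a number $Y>0$ with the following property. For every profile and every $A>0$, the slaves can start from zero and make steps $w_{k,i}$ on $[s_{k-1},s_k]$, $1\le k\le K$, determined by $\omega,\xi_0,\dots,\xi_{k-1}$, such that
\begin{equation}\label{eq:level}
\sum_{k=1}^K\E|w_k|_N^2\le A^2Y,\qquad \sum_{k=1}^K\E|\varepsilon_k|^2\ge g^2A^2Y .
\end{equation}
By Definition~\ref{def:scheme}, these errors do not depend on the motion of the master.

\begin{lemma}\label{lem:nec}
If the loop is passive in the mean, then $K_d/K_p\ge h_M/2$, and $K_d/K_p\ge gh/2-h_M$ for every error level $g$ of the scheme.
\end{lemma}

\begin{proof}
On $[0,h_M)=[0,t_1)$ we have $\hat q_m=0$, and $z$ depends only on $t$ and $\xi_0$. On this interval let all slaves make the step $\sigma A$ and the master the step $-\sigma A$. Choose the sign $\sigma$, as a function of $\xi_0$, so that $\int u^Tz\ge0$. Then $Q\ge A^2$ and $J=2c_\phi A^2/h_M$. Letting $A\to\infty$ in Lemma~\ref{lem:test} gives $\mu\ge h_M/(2c_\phi)$ for every $\mu>K_d/K_p$. This proves the first bound.

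Suppose that the second bound fails. Choose $\mu>K_d/K_p$ and a profile such that $\lambda=(\mu+h_M)c_\phi/h<g/2$. Let the slaves move as in (\ref{eq:level}) and then stop. Let the master make the step $\varepsilon_k/g$ on $[t_k,t_{k+1}]$ for $1\le k\le K$, and be still otherwise. This is a test motion with $T=t_{K+1}$. Put $X=\sum_{k=1}^K|\varepsilon_k|^2$ and $S=\sum_{k=1}^K|w_k|_N^2$. Splitting $z-\bar x$ as in Lemma~\ref{lem:cont} and using (\ref{eq:lag}) twice, we obtain
\[
J=\frac{c_\phi}h\Big(\frac X{g^2}+S\Big),\qquad Q\ge\frac Xg-h_MJ .
\]
Thus $Q-\mu J\ge(g-\lambda)X/g^2-\lambda S$. The negative part is integrable, and by (\ref{eq:level}) the expectation is at least $(g-2\lambda)A^2Y$. For large $A$ this contradicts Lemma~\ref{lem:test}.
\end{proof}

It remains to find motions that no scheme can follow. Arbitration needs care, because the identity of the winner carries information about all the slaves that lost.

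\begin{lemma}\label{lem:levels}
The following numbers are error levels:
\begin{enumerate}
\item $N/7$, for every scheme in $\mathsf{det}$;
\item $\sqrt N/9$, for every scheme, if $N\ge3$;
\item every positive $g<\rho(1+\rho)\sqrt N$, for every scheme in $\mathsf{iid}$;
\item $N^{2/3}/35$, for every scheme in $\mathsf{pos}$, if $N\ge32$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Claims 1 and 2, take $w_{k,i}=A\sigma_i$ with $\sigma_i\in\{-1,1\}$, and $Y=K$. Then $\bar x(s_k)=Ak\bar\sigma$. Fix all the $\xi_j$. We compute the record by a procedure that reads the signs one at a time.

The record $\Rec_0$ does not depend on the signs. Given $\Rec_{k-1}$, each of the $2N$ pairs $(i,\varsigma)$, $\varsigma=\pm1$, determines the bid that slave $i$ would make at $s_k$ if $\sigma_i=\varsigma$. List the pairs by decreasing bid, with ties ordered by $i$. Go down the list, reading $\sigma_i$ if it has not been read before, and stop at the first pair with $\sigma_i=\varsigma$. That pair determines the winner and its packet. So $\Rec_k$ is a function of the answers read up to round $k$. Let $U_k$ be the set of slaves whose signs are then unread.

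\emph{Claim 1.} Take $K=\lfloor N/2\rfloor$. Whenever the procedure reads a new sign at a pair $(i,\varsigma)$, define $\sigma_i=\varsigma$. This ends the round, so $|U_K|\ge N-K\ge N/2$. Give all slaves in $U_K$ one common fair random sign $\omega$. Its two values produce the same record up to $s_K$, while the two centers at $s_k$ are at least $Ak$ apart. Hence $\E|\varepsilon_k|^2\ge A^2k^2/4$, and
\[
\frac1{A^2K}\sum_{k=1}^K\E|\varepsilon_k|^2\ge\frac{(K+1)(2K+1)}{24}\ge\frac{N^2}{48}.
\]

\emph{Claim 2.} Take $K=\lfloor N/3\rfloor$ and independent fair signs. Each new reading ends the round with conditional probability $1/2$. So a round makes at most two new readings on average, and $\E|U_k|\ge N-2k\ge N/3$. Given the answers, $z_k$ is fixed and the unread signs remain independent and fair. Hence $\E|\varepsilon_k|^2\ge(Ak/N)^2\E|U_k|\ge A^2k^2/(3N)$. Since $K\ge(N-2)/3$,
\[
\frac1{A^2K}\sum_{k=1}^K\E|\varepsilon_k|^2\ge\frac{(K+1)(2K+1)}{18N}\ge\frac{(N+1)(2N-1)}{162N}\ge\frac N{81}.
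\]

\emph{Claim 3.} Let $j(k,i)$ be the last $j\le k$ with $i_j^*=i$, or $0$ if there is none, and let $a_{k,i}=k-j(k,i)$. Fix $1<\theta<1/\rho$. With independent fair signs $\sigma_{i,j}$, put
\[
w_{k+1,i}=A\,\sigma_{i,j(k,i)}\,(\theta-1)\,\theta^{a_{k,i}} .
\]
Thus each slave picks a new direction after every poll, and
\[
x_i(s_k)=x_i(s_{j(k,i)})+A\,\sigma_{i,j(k,i)}(\theta^{a_{k,i}}-1).
\]
Given the $\xi_j$, the record $\Rec_k$ and the positions $x_i(s_{j(k,i)})$ depend only on the signs $\sigma_{i,j}$ with $j<j(k,i)$. Therefore
\[
\E|\varepsilon_k|^2\ge\frac{A^2}N\,\E(\theta^{a_{k,1}}-1)^2,\qquad
\E|w_{k+1}|_N^2=A^2(\theta-1)^2\,\E\theta^{2a_{k,1}} .
\]
The variable $a_{k,1}$ is distributed as $\min(a,k)$, where $\Pr(a\ge r)=\rho^{2r}$ for integers $r\ge0$. Take $Y=A^{-2}\sum_{k=1}^K\E|w_k|_N^2$. As $K\to\infty$, the resulting lower bound on $(A^2Y)^{-1}\sum_{k=1}^K\E|\varepsilon_k|^2$ tends to
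\[
\frac{\E(\theta^a-1)^2}{N(\theta-1)^2\,\E\theta^{2a}} .
\]
As $\theta\uparrow1/\rho$, $\E\theta^{2a}$ tends to infinity while $\E\theta^a$ stays bounded. So this quotient tends to $\rho^2/(N(1-\rho)^2)=N\rho^2(1+\rho)^2$.

\emph{Claim 4.} The slaves first scatter, and then move together by amounts that the scatter hides. Put
\[
K_0=\lfloor N/4\rfloor\ge8,\qquad \ell=\lfloor K_0^{2/3}\rfloor\ge4,\qquad B=\lfloor K_0/(2\ell)\rfloor,\qquad K=K_0+2\ell B .
\]
As $2\ell\le K_0$, we have $B\ge K_0/(4\ell)$. Also $K\le2K_0\le N/2$. Let $\chi_1,\dots,\chi_N,\zeta_1,\dots,\zeta_B$ be independent standard Gaussian variables. Define $\psi_k=0$ for $k\le K_0$, and
\[
\psi_{K_0+2\ell(j-1)+r}=\zeta_j\min(r,2\ell-r),\qquad 1\le j\le B,\quad 1\le r\le2\ell .
\]
Slave $i$ follows $x_i(s_k)=A(\min(k,K_0)\chi_i+\psi_k)$ up to and including its first poll after $s_0$, and then stays still. Every step has second moment at most $A^2$, so we take $Y=2K_0$.

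Fix all the $\xi_j$. Now let $U_k$ be the set of slaves not polled at $s_1,\dots,s_k$, so that $|U_k|\ge N/2$. Put $\chi_k'=\chi_{i_k^*}$ if $i_k^*\in U_{k-1}$. Otherwise let $\chi_k'$ be a new independent standard Gaussian variable. Define
\[
o_k=\min(k,K_0)\chi_k'+\psi_k .
\]
By induction, $o_1,\dots,o_k$ determine $\Rec_k$, $U_k$, the positions of the stopped slaves, and $i_{k+1}^*$. In particular, each $\chi_i$ is selected before its value has had any influence. It follows that the $\chi_k'$ are independent standard Gaussian variables, independent of $\zeta$. It also follows that, given $\zeta,\chi_1',\dots,\chi_k'$, the $\chi_i$ with $i\in U_k$ have mean zero. Under this conditioning, the mean of $\varepsilon_k$ is a function of $o_1,\dots,o_k$ minus $A|U_k|\psi_k/N$. Jensen's inequality gives
\[
\E|\varepsilon_k|^2\ge\tfrac14A^2\operatorname{Var}(\psi_k\mid o_1,\dots,o_k).
\]
The variable $\zeta_j$ enters only the $2\ell$ observations of its own block, each with independent noise of variance $K_0^2$. The squares of its coefficients sum to $\Sigma=(2\ell^3+\ell)/3\le\ell^3\le K_0^2$. So its conditional variance is at least $(1+\Sigma/K_0^2)^{-1}\ge1/2$, and
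\[
\sum_{k=1}^K\E|\varepsilon_k|^2\ge\frac{A^2B\Sigma}8\ge\frac{A^2K_0\ell^2}{48}=\frac{\ell^2}{96}A^2Y .
\]
Finally, $\ell\ge\frac45K_0^{2/3}$ and $K_0\ge2N/9$ give $\ell/\sqrt{96}\ge N^{2/3}/35$.
\end{proof}

Combining the two subsections answers the question of the Introduction.

\begin{theorem}\label{thm:main}
Consider (\ref{eq:robot})--(\ref{eq:ctrl}) with sampling period $h>0$, constant delay $D\ge0$, and any $N\ge2$ slaves and master satisfying P1--P3. The least ratios $K_d/K_p$ for passivity in the mean satisfy
\begin{alignat}{2}
\tfrac14(N+1)h+D&\le\Lambda(\mathsf{hold})&&\le\tfrac12(N+1)h+D,\label{eq:hold}\\
\tfrac1{14}Nh-h_M&\le\Lambda(\mathsf{det})&&\le\tfrac12(N+1)h+D,\label{eq:det}\\
\tfrac1{70}N^{2/3}h-h_M&\le\Lambda(\mathsf{pos})&&\le\tfrac{\sqrt5}2N^{2/3}h+2h_M,\label{eq:pos}\\
\tfrac1{18}\sqrt Nh-h_M&\le\Lambda(\mathsf{all})&&\le\sqrt Nh+2h_M,\label{eq:all}\\
\sqrt Nh-2h_M&\le\Lambda(\mathsf{iid})&&\le\sqrt Nh+2h_M.\label{eq:iid}
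\end{alignat}
Each of them is also at least $h_M/2$. Consequently
\[
\tfrac1{280}(N^\nu h+D)\le\Lambda(\mathcal C)\le4(N^\nu h+D),
\]
with $\nu=1$ for $\mathsf{hold}$ and $\mathsf{det}$, $\nu=2/3$ for $\mathsf{pos}$, and $\nu=1/2$ for $\mathsf{iid}$ and $\mathsf{all}$.
\end{theorem}

\begin{proof}
The upper bounds in (\ref{eq:hold}) and (\ref{eq:det}) are the RR criterion of \cite{Li}. In the present notation, RR keeps every held slave position at most $h_S$ old. Starting from zero, (\ref{eq:lag}) gives $Q\le\frac12(h_S+h_M)J$, and (\ref{eq:bal}) gives $W\ge0$ under (\ref{eq:RR}). The other upper bounds follow from Theorem~\ref{thm:up} and $\sqrt{a(a+D)}\le a+D/2$.

The bound $h_M/2$ and the lower bounds in (\ref{eq:det})--(\ref{eq:iid}) follow from Lemmas \ref{lem:nec} and \ref{lem:levels}. For (\ref{eq:iid}), use $\frac12\rho(1+\rho)\sqrt N\ge\rho^2\sqrt N\ge\sqrt N-1$. For the small values of $N$ excluded in Lemma~\ref{lem:levels}, the corresponding lower bounds are negative.

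For the lower bound in (\ref{eq:hold}), take the test motion $x_i=-q_m=\psi(t)$, where $0\le\dot\psi\le1$ and $\dot\psi=1$ on $[1,T-1]$. Then $J\le2T$, and the integrand of $Q$ is nonnegative. Consider $k\ge N-1$ with $s_{k-N+1}\ge1$ and $t_{k+1}\le T-1$. One slave reports at each instant, so the $r$-th most recent held position is at most $\psi(s_{k-r+1})$. Hence $z_k\le\psi(s_k)-(N-1)h/2$. On $[t_k,t_{k+1})$ the integrand of $Q$ is then at least $2(t-s_k)+(N-1)h/2$, whose average is $2D+(N+1)h/2$. Only a bounded number of intervals is omitted. Letting $T\to\infty$ in Lemma~\ref{lem:test} gives $2\mu\ge2D+(N+1)h/2$ for every $\mu>K_d/K_p$.

Finally, every class satisfies $\Lambda\ge N^\nu h/70-h_M$; for $\mathsf{iid}$ this follows from (\ref{eq:all}). Combining it with $\Lambda\ge h_M/2$, with weights $1/4$ and $3/4$, gives $\Lambda\ge N^\nu h/280+h_M/8$. The factor $4$ follows directly from the five upper bounds.
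\end{proof}

\begin{remark}\label{rem:sure}
The expectation in Definition~\ref{def:pass} cannot be removed. Suppose that a randomized scheme gives $W(t)\ge-\beta$ almost surely, for every $t$ and all admissible forces. For a fixed profile and amplitude, the proof of (\ref{eq:det}) uses only $2^N$ test motions, one for each sign vector. Some realization of the $\xi_j$ satisfies the inequality for all of them. Freezing that realization gives a deterministic scheme, and the amplitude needed for a contradiction does not depend on it. Hence $K_d/K_p\ge Nh/14-h_M$.
\end{remark}

\begin{remark}
The lower bounds concern passivity. They do not assert that a particular set of robots is unstable in free motion at lower damping. The slave motions behind (\ref{eq:det}) and (\ref{eq:all}) are fixed in advance, whereas those behind (\ref{eq:pos}) and (\ref{eq:iid}) react to past polls, as Assumption~\ref{as:force} permits.
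\end{remark}

\section{Numerical Studies}\label{sec:num}

Table~\ref{tab} evaluates the criteria for the gains $K_p=K_d=20$ used in \cite{Li}, with $D=0$. The entries are rounded values of the closed-form bounds.

\begin{table}[h]
\centering
\caption{Bounds on the sampling interval $h$ in seconds, for $K_p=K_d=20$ and $D=0$}\label{tab}
\begin{tabular}{lccccc}
\hline
$N$&3&10&30&100&1000\\
\hline
Sufficient for RR, (\ref{eq:RR})&0.500&0.182&0.0645&0.0198&0.0020\\
Necessary for every scheme in $\mathsf{hold}$, (\ref{eq:hold})&1.000&0.364&0.129&0.0396&0.0040\\
Sufficient for Scheme II, (\ref{eq:cII})&0.301&0.162&0.0848&0.0399&0.0089\\
Sufficient for Scheme I, (\ref{eq:cI})&0.366&0.240&0.154&0.0909&0.0307\\
\hline
\end{tabular}
\end{table}

For the two or three slaves considered in \cite{Li}, the RR criterion allows a longer interval than either new criterion. With $D=0$, Scheme I overtakes it at $N=6$. From $N=22$ on, Scheme I is passive in the mean at sampling periods where no protocol with held positions is, TOD included. The advantage for large formations persists under delay. For $N=100$ and $D=0.2$\,s, Scheme I allows $0.0718$\,s, the RR criterion allows $0.0158$\,s, and no scheme in $\mathsf{hold}$ allows more than $0.0317$\,s.

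\section{Conclusion}\label{sec:con}

For SMMS teleoperation with common scalar P+d gains, periodic sampling and constant delay, the least damping for passivity in the mean has been determined up to absolute constants. It grows as $N$ for deterministic schemes, as $N^{2/3}$ for random polling of positions, and as $\sqrt N$ for general randomized schemes. The leading constant is exact for independent uniform polling. The two randomized schemes also give almost sure synchronization under mean-square integrable forces, and static force tracking, with variable sampling and delays.

The best leading constant over all protocols remains open, between $1/18$ and $1$. Measurement noise has not been modeled, and it deserves separate study because Scheme I magnifies position increments by $N$. Packet losses and several masters are further natural extensions.

\end{document}
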